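\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathbb S}
\newcommand{\Sb}{\overline{\mathbb S}}
\newcommand{\U}{\mathbb U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title[Robustness uniformly in the switching time scales]{Robustness of Optimal Control for Regime-Switching Diffusions, Uniformly in the Switching Time Scales}
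\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the loss from controlling a regime-switching diffusion with an incorrect model when the regimes switch on arbitrarily separated time scales. The design model is uniformly elliptic, with Lipschitz data, bounded cost and inward drift. Its switching rates are $\Lambda_{ij}q_{ij}(x,\zeta)$, where the numbers $\Lambda_{ij}\ge0$ are arbitrary and the state- and control-dependent factors $q_{ij}$ are Lipschitz in $x$ and bounded above and away from zero. The true system need not be Markov. Suppose that the error is at most $\eps$ in drift, covariance and cost, and that the \emph{relative} error in each rate is at most $\eps$. We prove that every minimizing selector of the design HJB system loses at most $C\eps$, with $C$ independent of $\Lambda$. This holds for the normalized discounted cost, uniformly in the discount rate $\alpha\in(0,1]$, and for the ergodic cost when $\Lambda$ is irreducible. The order $\eps$ is sharp. Optimality is essential: in dimension three, arbitrarily small relative errors can change the cost of other feedback policies by a fixed amount.
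\end{abstract}
\maketitle

\section{Introduction}
A controller is computed from a model and then run on a system that the model describes only approximately. The robustness problem asks how much performance is lost in this transfer. It was studied for discrete-time systems by Kara and Y\"uksel \cite{KY} and for diffusions by Pradhan and Y\"uksel \cite{PY}. Pradhan and Rathia \cite{PR} treated regime-switching diffusions. They showed that the loss tends to zero along a convergent sequence of irreducible models with uniformly bounded rates. Their compactness argument does not say how accurate a model has to be.

For hybrid systems this question has a particular difficulty, because the rates in one model often differ by many orders of magnitude. A machine may change its operating mode in seconds, be repaired in hours, and fail once a year; see \cite{AGM,YZ} for models of this kind. A small absolute error is then too much to ask of a fast rate and too little to ask of a slow one. One would like a fixed relative accuracy to guarantee a fixed loss, whatever the time scales are.

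For finite Markov chains such guarantees are classical. They follow from the tree formulas of Freidlin and Wentzell \cite{FW}; see O'Cinneide \cite{OC} for invariant laws and Solan \cite{Sol} for decision processes and games. These bounds hold for every stationary policy, and their constants grow with the number of states. For switching diffusions, the stability estimates of Shao and Yuan \cite{SY} and the continuous dependence estimates of Camilli and Marchi \cite{CM} are stated in terms of absolute errors. Averaging theory \cite{YZ,MT} describes limits along a prescribed scaling of the generator. Quantitative stability of regularized feedback controls without switching is studied in \cite{RZ}. We know of no earlier bound on the performance loss for switching diffusions that is uniform over the time scales.

\medskip\noindent\textbf{Contributions.} We work with uniformly elliptic, Lipschitz and stable design models in which the state and the control change each rate by at most a bounded factor; see (A1)--(A3). The magnitudes $\Lambda_{ij}$ of the rates are unrestricted.
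\begin{enumerate}
\item \textbf{Robustness on all time scales.} The value error and the performance loss are at most $C\eps$, where errors in rates are measured relatively and $C$ does not depend on $\Lambda$ (Theorems \ref{T:disc} and \ref{T:erg}). The discounted result is uniform in the discount rate and allows reducible $\Lambda$. The true coefficients may be discontinuous and may depend on time and on the past.
\item \textbf{A weighted estimate for the HJB system.} In each regime, the Hessian of the value function and the switching terms are bounded by a constant times the reciprocal of the discounted fraction of time spent in that regime, up to a spatial weight (Theorem \ref{T:apriori}). With controlled rates no unweighted bound holds, even for smooth data (Example \ref{Ex:kink}).
\item \textbf{Optimality is essential.} The finite-state theory does not extend policy by policy. With three regimes in dimension three, arbitrarily small relative errors change the cost of suitable feedback policies by a fixed amount (Theorem \ref{T:fail}).
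\end{enumerate}

The proof orders the regimes by a greedy form of the state reduction of Grassmann, Taksar and Heyman \cite{GTH}. Between two consecutive time scales, each surviving component of the value function nearly solves a scalar Bellman equation. We pass regularity down through this range by the iteration method of Caffarelli \cite{CC} and of Avellaneda and Lin \cite{AL}, using Evans's perturbed test functions \cite{Ev}. A metric on the regimes carries the estimates from one range to the next. There are at most $N$ such ranges, so their lengths never enter the constants. The counterexample iterates homogenization, in the spirit of the nonuniqueness examples of Nadirashvili and Safonov \cite{Na,Sa}.

\medskip\noindent\textbf{Paper organization.} Section 2 describes the problem, and Section 3 analyzes the switching mechanism. Sections 4 and 5 treat the discounted and ergodic costs. Section 6 contains the examples and Section 7 concludes. The local regularity estimates are proved in Appendix A.

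\section{Description of the problem}
Let $\U$ be a compact metric space and $\St=\{1,\dots,N\}$. In the \emph{design model}, the state $X_t\in\R^d$ satisfies
\[
dX_t=b(X_t,S_t,U_t)\,dt+\sqrt{2a(X_t,S_t)}\,dW_t ,
\]
the regime $S_t$ jumps from $i$ to $j\neq i$ at rate $m_{ij}(X_t,U_t)$, and the running cost is $c(X_t,S_t,U_t)$. Writing $f_i=f(\cdot,i)$, the generator under the action $\zeta$ is
\[
L_\zeta f(x,i)=\Tr\big(a(x,i)\nabla^2f_i\big)+b(x,i,\zeta)\cdot\nabla f_i+\sum_{j\ne i}m_{ij}(x,\zeta)(f_j-f_i).
\]

\subsection{Assumptions} Fix $K\ge1$.
\begin{itemize}
\item[(A1)] \emph{Regularity and nondegeneracy.} The functions $a,b,c$ are continuous and $K$-Lipschitz in $x$. Moreover $K^{-1}I\le a\le KI$, $|c|\le K$ and $|b(0,i,\zeta)|\le K$.
\item[(A2)] \emph{Stability.} $b(x,i,\zeta)\cdot x\le K-|x|/K$.
\item[(A3)] \emph{Switching rates.} $m_{ij}=\Lambda_{ij}q_{ij}(x,\zeta)$ for $i\ne j$, where $\Lambda_{ij}\in[0,\infty)$. The $q_{ij}$ are continuous and $K$-Lipschitz in $x$, and $K^{-1}\le q_{ij}\le K$.
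\end{itemize}

\subsection{The true system}
\begin{definition}
Let $0\le\eps\le1/(2K)$. An \emph{$\eps$-perturbed process} is an adapted process $(X,S)$ on some filtered probability space, together with a progressively measurable control $U$ and cost rate $\tilde c$, such that
\[
dX_t=\tilde b_t\,dt+\sqrt{2\tilde a_t}\,dW_t
\]
and $S$ jumps to each other regime $j$ with intensity $\tilde m^j_t$. The coefficients are progressively measurable and satisfy
\begin{gather*}
\|\tilde a_t-a(X_t,S_t)\|\le\eps,\qquad|\tilde b_t-b(X_t,S_t,U_t)|\le\eps,\qquad|\tilde c_t-c(X_t,S_t,U_t)|\le\eps,\\
|\tilde m_t^j-m_{S_tj}(X_t,U_t)|\le\eps\,m_{S_tj}(X_t,U_t).
\end{gather*}
The process \emph{follows} a feedback $v$ if $U_t=v(X_t,S_t)$. A \emph{true system} is any family of $\eps$-perturbed processes with a common initial state $(x,i)$.
\end{definition}
The basic example is a second controlled switching diffusion, with one process for each admissible control. Rates that depend on time, on the age of the regime or on hidden variables are also allowed.

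\subsection{Cost criteria} For $\alpha\in(0,1]$, the normalized discounted cost and the ergodic cost of a process are
\[
\cJ_\alpha=\alpha\,\E\int_0^\infty e^{-\alpha t}\tilde c_t\,dt,\qquad
\mathcal E=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\tilde c_t\,dt .
\]
Their infima over a true system are denoted by $\cJ_\alpha^*$ and $\mathcal E^*$.

The normalized value of the design model is $\alpha V_\alpha$, where $V_\alpha$ is the bounded $C^2$ solution of the HJB system
\begin{equation}\label{HJB}
\min_{\zeta\in\U}\big[L_\zeta V_\alpha+c(\cdot,\cdot,\zeta)\big]=\alpha V_\alpha\quad\text{in }\R^d\times\St;
\end{equation}
see \cite{AGM} and \cite[Chapters 3 and 5]{ABG}. Irreducibility is not needed here: for fixed $\Lambda$ the rates are bounded, so \eqref{HJB} is a contractive fixed point problem for $N$ scalar HJB equations. A \emph{minimizing selector} is a Borel feedback that attains the minimum. Such feedbacks are optimal for the design model.

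\subsection*{Notation} We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for a two-sided bound. Large constants $C$ and small constants $\nu>0$ depend only on $d,N,K$ and on an exponent $\delta$ when one is present. They never depend on $\Lambda$, $\alpha$ or $\eps$. Also $\langle x\rangle=(1+|x|^2)^{1/2}$, $B_r=B_r(0)$, and
\[
\cD_r(f,x)=\inf_{p\text{ affine}}\Big\{|\nabla p|+r^{-2}\sup_{B_r(x)}|f-p|\Big\}.
\]

\section{Analysis of the switching mechanism}
We first turn discounting into switching. Add an absorbing regime $0$ and put $\Sb=\St\cup\{0\}$. Set $\Lambda_{j0}=\alpha$ and $q_{j0}=1$ for $j\in\St$. Regime $0$ has zero cost and the drift and covariance of regime $1$. With $V=V_\alpha$ and $V(\cdot,0)=0$, equation \eqref{HJB} becomes
\begin{equation}\label{HJB0}
\min_{\zeta}\,[L_\zeta V+c]=0\quad\text{in }\R^d\times\Sb .
\end{equation}

For a rate matrix $m$ put $Q^mw(j)=\sum_{l\ne j}m_{jl}(w_l-w_j)$. We say that $m$ is \emph{in the band} if $\Lambda_{jl}/(2K)\le m_{jl}\le2K\Lambda_{jl}$ for all $j\ne l$. An operator
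\[
\cL=\cA+Q^{m(x)},\qquad\cA=\Tr(\tilde a(x,j)\nabla^2)+\tilde b(x,j)\cdot\nabla,
\]
is \emph{admissible} if $(2K)^{-1}I\le\tilde a\le2KI$ and every $m(x)$ is in the band. No regularity of its coefficients is required.

Let $0\in A\subset\Sb$ and $\lambda\ge0$. The solution of
\[
Q^mw-\lambda w=-g\ \text{ off }A,\qquad w=\varphi\ \text{ on }A
\]
is written $w=H_\lambda^m\varphi+G_\lambda^mg$. We omit $\lambda$ when it is $0$, and $m$ when it is $\Lambda$. Thus $H(j,n)$ is the probability of entering $A$ at $n$, and $G(j,l)$ is the mean time spent in $l$ before that. For distinct $i,n\in A$ define
\[
m^A_{in}=\sum_{j\ne i}m_{ij}H^m(j,n),\qquad\theta^m_{il}=\sum_{j\ne i}m_{ij}G^m(j,l).
\]
The $m^A_{in}$ are the rates of the \emph{trace} on $A$, that is, of the chain watched only while it is in $A$. If $\varphi_i=0$, then
\begin{equation}\label{trace}
Q^m(H^m\varphi+G^mg)(i)=\sum_{n\in A\setminus\{i\}}m^A_{in}\varphi_n+\sum_{l\notin A}\theta^m_{il}g_l .
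\end{equation}

\begin{lemma}\label{L:chain}
\begin{itemize}
\item[(i)] If $e^{-\eta}m\le m'\le e^{\eta}m$ off the diagonal, then corresponding entries of $H_\lambda$, $G_\lambda$, $\theta$ and the trace rates for $m$ and $m'$ differ by a factor of at most $e^{(2N+1)\eta}$.
\item[(ii)] For each $j\notin A$, let $\cK_j$ be a compact set of pairs $(m_{j\cdot},g_j)$ with rows in the band. The problem $\max_{\cK_j}[Q^mw(j)+g_j]=\lambda w_j$ off $A$, $w=\varphi$ on $A$, has a solution. It equals $H^m_\lambda\varphi+G^m_\lambda g$ for one choice of the pairs. The same holds with $\min$.
\item[(iii)] If $D$ is a ball, $\cL$ is admissible and $\cL w\ge0$ on $D\times(\Sb\setminus A)$, then $w\in C^2(\overline D\times\Sb)$ attains its maximum on $(\overline D\times A)\cup(\partial D\times\Sb)$.
\item[(iv)] For $\varphi,f\ge0$ we have $GH\varphi\le N\|G\one\|_\infty H\varphi$ and $\lambda G(H_\lambda\varphi+G_\lambda f)\le H\varphi+Gf$.
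\end{itemize}
\end{lemma}
\begin{proof}
(i) By the tree formulas \cite[Chapter 6, \S3]{FW}, \cite{PT}, each entry of $H^m_\lambda$ and $G^m_\lambda$ is a ratio of polynomials in the rates and $\lambda$ with nonnegative coefficients and degree at most $N$.

(ii) The rates to $0$ have a positive lower bound. After uniformization the problem is therefore a fixed point equation for a contraction.

(iii) By (ii) there is a vector $g$ with $Q^mg\le-1$ off $A$ for all $m$ in the band. Then $\cL(w-\tau g)>0$ off $A$ for $\tau>0$, which is impossible at an interior maximum. Let $\tau\downarrow0$.

(iv) We have $G(j,l)=\mathbb P_j(\text{visit $l$ before $A$})\,G(l,l)$. The strong Markov property gives $G(j,l)H(l,n)\le G(l,l)H(j,n)$; sum over $l$. For the second bound, $w=H_\lambda\varphi+G_\lambda f\ge0$ satisfies $w=H\varphi+Gf-\lambda Gw$.
\end{proof}

For $\varphi,f\ge0$, let $\cH_\lambda(\varphi,f)$ be the solution in (ii) when $g=f$ and the maximum is over the whole band. By (i) and \eqref{trace}, for every $m$ in the band,
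\begin{gather}
\cH_\lambda(\varphi,f)\asymp H_\lambda\varphi+G_\lambda f,\qquad(Q^m-\lambda)\cH_\lambda(\varphi,f)\le-f\ \text{ off }A,\label{ext}\\
Q^m\cH(\varphi,f)(i)\lesssim\sum_{n}\Lambda^A_{in}\varphi_n+\sum_l\theta_{il}f_l\qquad\text{if }i\in A,\ \varphi_i=0.\label{flux}
\end{gather}

We now order the regimes. Start with $A_N=\Sb$. Given $A_k$ with $k\ge1$, choose a regime whose total exit rate in the trace of $\Lambda$ on $A_k$ is largest. Give it the label $k$, call its exit rate $1/t_k$, and put $A_{k-1}=A_k\setminus\{k\}$. Then $A_k=\{0,\dots,k\}$. Set $t_{N+1}=0$.

\begin{lemma}\label{L:scales}
We have $t_1\ge\dots\ge t_N>0$. For $A=A_k$ and $i,n\in A_k$,
\[
G\one\le2^Nt_{k+1},\qquad\sum_l\theta_{il}\le2^N,\qquad H(k+1,n)=t_{k+1}\Lambda^{A_{k+1}}_{k+1,n}\quad(k<N).
\]
\end{lemma}
\begin{proof}
The exit rate of $i$ in the trace on $A$ is $\sum_{j\neq i}\Lambda_{ij}(1-H(j,i))$. It cannot increase when $A$ shrinks, so the $t_k$ are ordered. The last identity describes the first jump of the trace on $A_{k+1}$.

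Let $g^k$ be $G\one$ for $A_k$, and let $\Theta_k=1+\max_{i\in A_k}Qg^k(i)$. Note that $Qg^k(i)=\sum_l\theta_{il}$ and $\Theta_N=1$. Put $j=k+1$, and let $h$ be the probability of entering $A_j$ at $j$. Then $g^k=g^j+g^k(j)h$. Since $Qg^k(j)=-1$ and $Qh(j)=-1/t_j$, we get $g^k(j)\le t_j\Theta_j$. Since $Qh(i)\le1/t_j$ for $i\in A_k$, we get $\Theta_k\le2\Theta_j$. Hence $\Theta_k\le2^{N-k}$ and $g^k\le\sum_{l>k}2^{N-l}t_l$.
\end{proof}

Let $G^\alpha$ be the Green matrix for $A=\{0\}$. It is the $\alpha$-resolvent of the original chain with rates $\Lambda$. Let $h_{ij}$ be the probability that the extended chain started at $i$ ever visits $j$, with $h_{ii}=1$. Define
\[
\kappa_i=\frac1{\alpha G^\alpha(i,i)}\ge1\quad(i\in\St),\qquad\kappa_0=0,\qquad\Delta(i,j)=\frac{1-h_{ij}h_{ji}}{\alpha}.
\]
Thus $1/\kappa_i$ is the discounted fraction of time spent in $i$ when starting from $i$.

\begin{lemma}\label{L:metric}
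$\Delta$ is a metric on $\Sb$. For distinct $i,n\in A_k$,
\begin{equation}\label{metric}
t_k\kappa_i\le\Delta(i,n),\qquad\Lambda^{A_k}_{in}\,\Delta(i,n)\le\kappa_i .
\end{equation}
\end{lemma}
\begin{proof}
The triangle inequality follows from $h_{il}\ge h_{ij}h_{jl}$ and from $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$. For $i=0$, \eqref{metric} is trivial. For $i\ne0$, let $g$ be the mean time spent in $i$ before hitting $\{0,n\}$, starting from $i$. Then $G^\alpha(i,i)=g+h_{in}h_{ni}G^\alpha(i,i)$, so $\Delta(i,n)=\kappa_ig$.

The value of $g$ is the same for the trace on $A_k$. The first holding time of the trace gives $g\ge t_k$. The mean number of its jumps from $i$ to $n$ up to the hitting time is $\Lambda^{A_k}_{in}g$, and this is at most $1$.
\end{proof}

\section{Analysis of the discounted cost criterion}
Call an admissible operator \emph{stable} if $\tilde b\cdot x\le K-|x|/(2K)$. Let $0<\delta\le1/(8K^2)$ and $\cV=\cV_\delta=e^{\delta\langle x\rangle}$. For stable operators,
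\begin{equation}\label{lyap}
\cA\cV\le\delta\cV\Big[\frac{K+2Kd-|x|/(2K)}{\langle x\rangle}+2K\delta\Big]\le C_0-\lambda_0\cV ,
\end{equation}
where $C_0,\lambda_0>0$ depend only on $d,K,\delta$.

\begin{lemma}\label{L:barrier}
Let $0\in A$ and $\varphi,f\ge0$. Put $\omega=\cH_{\lambda_0}(\varphi,f)$ and $\Psi[\varphi,f]=\omega\cV+C_0\cH(0,\omega)$. Then $\Psi=\varphi\cV$ on $A$, and $\cL\Psi\le-f\cV$ off $A$ for every stable $\cL$. Moreover
\[
\omega\cV\le\Psi\lesssim\omega\cV+H\varphi+Gf\lesssim(H\varphi+Gf)\cV .
\]
\end{lemma}
\begin{proof}
Off $A$, \eqref{ext} and \eqref{lyap} give $\cL\Psi\le\omega(C_0-\lambda_0\cV)+\cV(\lambda_0\omega-f)-C_0\omega=-f\cV$. The bounds follow from \eqref{ext} and Lemma \ref{L:chain}(iv).
\end{proof}

The next theorem is the main estimate of the paper.

\begin{theorem}\label{T:apriori}
Suppose (A1)--(A3) hold, and let $\delta>0$. There is $C=C(d,N,K,\delta)$ such that, for all $\Lambda$, all $\alpha\in(0,1]$ and all $(x,i)\in\R^d\times\St$, the function $V=V_\alpha$ satisfies
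\begin{equation}\label{apriori}
|\nabla V_i(x)|+\|\nabla^2V_i(x)\|+\sum_{j\in\St\setminus\{i\}}\Lambda_{ij}|V_j(x)-V_i(x)|\le C\kappa_i\,e^{\delta|x|}.
\end{equation}
\end{theorem}
\begin{proof}
Write $f\preceq w$ if $|f|\le C_\delta\,w\,\cV_\delta$ for every small $\delta>0$. Powers of $\langle x\rangle$ and suprema over unit balls are absorbed by this notation. Let $\cL$ be the generator under a minimizing selector. It is stable, and $|\cL V|\le K$ by \eqref{HJB0}.

Put $r_k=\min(1,\sqrt{t_k})$. We prove the following statements by induction on $k$:
\begin{itemize}
\item[$(\mathrm P_k)$] $V_i-V_n\preceq\Delta(i,n)$ for $i,n\in A_k$;
\item[$(\mathrm R_k)$] $\cD_r(V_i,\cdot)\preceq\kappa_i$ for $i\in A_k$, uniformly over $r>0$ with $r_{k+1}\le r\le r_k$.
\end{itemize}
With $r_0=1$, both are trivial for $k=0$. In all four steps below, $A=A_k$.

\emph{Step 1 (extension to the fast regimes).} Assume $(\mathrm P_k)$. Let $i\in A$, let $t>0$ with $t\ge t_{k+1}$, and put $r=\min(1,\sqrt t)$. If $\cD_r(V_i,\cdot)\preceq\kappa_i$, we claim that
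\begin{equation}\label{extension}
V_j-V_i\preceq H\Delta(i,\cdot)(j)+(1+\kappa_i)t\qquad(j\in\Sb).
\end{equation}
Let $Y$ be the convolution of $V_i$ with a radial mollifier of radius $r$. Then $Y-V_i\preceq\kappa_ir^2$ and $|\nabla Y|+\|\nabla^2Y\|\preceq\kappa_i$. Subtract $Y$ from every component of $V$. We have $\cL(V-Y)\preceq1+\kappa_i$, and $V_n-Y\preceq\Delta(i,n)+\kappa_it$ for $n\in A$.

Let $\Psi=\Psi[\Delta(i,\cdot)+(1+\kappa_i)t,\ 1+\kappa_i]$. It tends to infinity with $|x|$ in every regime, while $V-Y$ is bounded. Lemma \ref{L:chain}(iii) on large balls gives $|V-Y|\le C\Psi$. Since $G\one\le2^Nt$, this proves \eqref{extension}.

\emph{Step 2 (slow scales).} Assume $(\mathrm P_k)$ and $t_k\ge1$. We show that $\cD_1(V_i,\cdot)\preceq\kappa_i$ for $i\in A\setminus\{0\}$.

Fix $\delta$, and let $\Psi=\Psi[C_\delta\Delta(i,\cdot),0]$ with $C_\delta$ from $(\mathrm P_k)$. Then $\Psi_i=0$, and $\cL\Psi(\cdot,i)\le C_1\kappa_i\cV$ by \eqref{trace} and \eqref{metric}. The function $\Phi=\cV+(C_0+1)\cH(0,\one)$ satisfies $\cL\Phi\le-1$ off $A$. By \eqref{flux} and Lemma \ref{L:scales}, it also satisfies $\cL\Phi(\cdot,i)\le C_2-\lambda_0\cV$.

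Put $\Xi=\Psi+C_3\kappa_i\Phi$ with $C_3=\max(2K,2C_1/\lambda_0)$. Choose $R\ge1$ so that $\lambda_0\cV/2\ge C_2+1$ outside $B_R$. Then:
\begin{itemize}
\item $\cL\Xi\le-2K$ off $A$, and also in regime $i$ outside $B_R$;
\item $\cL\Xi(\cdot,i)\lesssim\kappa_i$ and $\Xi_i=C_3\kappa_i\cV$;
\item $\Xi_n-\Xi_i\ge|V_n-V_i|$ for $n\in A$.
\end{itemize}
The functions $\Xi\pm V$ tend to infinity with $|x|$. By these properties they attain their minima on $B_R\times\{i\}$. Hence
\[
w=V-\min_{\overline B_R}V_i+\Xi\ge0,\qquad w'=\max_{\overline B_R}V_i-V+\Xi\ge0 .
\]
Let $O=\osc_{B_R}V_i$. If $O>0$, one of $w_i,w_i'$ exceeds $O/3$ on at least half of $B_R$. Lemma \ref{L:harnack} applies, because $\sum_n\Lambda^A_{in}\le1/t_k\le1$. At the corresponding extremum of $V_i$ it gives $C\kappa_i\ge\nu O-C\kappa_i$. So $O\lesssim\kappa_i$, and $w,w'\ge0$ give $|V_i-V_i(0)|\lesssim\kappa_i\cV$.

\emph{Step 3 (from one time scale to the next).} Assume $(\mathrm P_k)$ and $\cD_{r_k}(V_i,\cdot)\preceq\kappa_i$ for all $i\in A$. We prove $(\mathrm R_k)$.

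Fix $\delta$, $x_0$ and a positive $r\in[r_{k+1},r_k]$. Put $R=r_k/(4\langle x_0\rangle)$ and $\Gamma=\langle x_0\rangle^2\cV(x_0)$. It suffices to show $\cD_r(V_i,x_0)\lesssim\Gamma\kappa_i$. For $r\ge R$ this follows from $\cD_r\le(r_k/r)^2\cD_{r_k}$. So let $\ell=r/R<1$. Then $t_{k+1}\le r^2$.

Choose affine functions $p_i$ attaining $\cD_{r_k}(V_i,x_0)$, with $p_0=0$. For $i\in A\setminus\{0\}$ define
\[
u_j(y)=\frac{(V_j-p_i)(x_0+Ry)}{\Gamma\kappa_iR^2},\qquad z_n=\frac{\Delta(i,n)}{\kappa_iR^2}.
\]
The function $u$ solves the HJB system on $B_4$ with rates $R^2m$, drift $Rb$ and cost $(c+b\cdot\nabla p_i)/(\Gamma\kappa_i)$. This drift and cost are bounded and Lipschitz with constants $\lesssim1$. By \eqref{metric}, $z_n\ge1$ for $n\ne i$ and $\sum_nR^2\Lambda^A_{in}z_n\le N$. Lemma \ref{L:scales} gives the other two bounds in \eqref{normal}. Step 1 with $t=r_k^2$ gives $|u|\lesssim1+Hz$. So $u$ is a normalized solution in the sense of Appendix A, with $K_1\lesssim1$.

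Lemma \ref{L:holder} now shows that, for every $i\in A$ and $s\le4$,
\[
\osc_{B_{sR}(x_0)}(V_i-p_i)\lesssim\Gamma\kappa_iR^2(s\vee\sqrt\ell)^\beta .
\]
For $n\neq i$, both $\kappa_iR^2$ and $\kappa_nR^2$ are at most $\Delta(i,n)$. Hence $(\mathrm P_k)$ gives $|p_n-p_i|\lesssim\Gamma\Delta(i,n)$ on $B_{4R}(x_0)$. Being affine, $p_n-p_i$ has oscillation $\lesssim s\Gamma\Delta(i,n)$ on $B_{sR}(x_0)$. Therefore
\[
\osc_{B_s}(u_n-u_i)\lesssim z_n(s\vee\sqrt\ell)^\beta .
\]
Proposition \ref{P:local} gives $\cD_\ell(u_i,0)\lesssim1$, and so $\cD_r(V_i,x_0)\lesssim\Gamma\kappa_i$.

\emph{Step 4 (adding a regime).} Assume $(\mathrm P_k)$ and $(\mathrm R_k)$ with $k<N$. Put $j=k+1$ and $t=t_j$. Lemmas \ref{L:scales} and \ref{L:metric} give
\[
H(j,n)\Delta(j,n)\le t\kappa_j\le\Delta(j,n)\qquad(n\in A).
\]
Choose $i\in A$ with $H(j,i)\ge1/N$. Then $t\kappa_i\le\Delta(i,j)\le Nt\kappa_j$, and
\[
H\Delta(i,\cdot)(j)\le\Delta(i,j)+\sum_nH(j,n)\Delta(j,n)\le2Nt\kappa_j .
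\]
Step 1 yields $V_j-V_i\preceq t\kappa_j$. For any $n\in A$ it follows that
\[
V_j-V_n\preceq t\kappa_j+\Delta(i,j)+\Delta(j,n)\lesssim\Delta(j,n).
\]
This proves $(\mathrm P_{k+1})$.

If $t\le1$, then $\cD_{r_j}(V_j,x)\le\cD_{r_j}(V_i,x)+t^{-1}\sup_{B_1(x)}|V_j-V_i|\preceq\kappa_j$. If $t>1$, the same bound follows from Step 2 at level $k+1$. The regimes in $A_k$ satisfy the bound at radius $r_j$ by $(\mathrm R_k)$. Step 3 at level $k+1$ now gives $(\mathrm R_{k+1})$, which completes the induction.

The statement $(\mathrm R_N)$ covers all small $r$. Mollifying as in Step 1 and letting $r\downarrow0$ bounds $\nabla V_i$ and $\nabla^2V_i$. The statement $(\mathrm P_N)$ and \eqref{metric} bound the switching terms.
\end{proof}

The weights $\kappa_i$ are unbounded as $\Lambda$ varies. The next proof shows that they are cancelled by the time that any perturbed process spends in each regime.

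\begin{theorem}[Continuity and robustness]\label{T:disc}
Suppose (A1)--(A3) hold, and let $\delta>0$. There is $C=C(d,N,K,\delta)$ with the following property. Let $\Lambda$ be arbitrary, $\alpha\in(0,1]$, and let $v$ be a minimizing selector of \eqref{HJB}. For $\eps$-perturbed processes started at $(x,i)$,
\begin{align*}
\cJ_\alpha&\ge\alpha V_\alpha(x,i)-C\eps e^{\delta|x|}&&\text{for every process},\\
\cJ_\alpha&\le\alpha V_\alpha(x,i)+C\eps e^{\delta|x|}&&\text{for every process that follows }v.
\end{align*}
In particular, if a true system contains a process that follows $v$, with cost $\cJ^v_\alpha$, then
\[
|\cJ_\alpha^*-\alpha V_\alpha(x,i)|\le C\eps e^{\delta|x|},\qquad0\le\cJ^v_\alpha-\cJ_\alpha^*\le2C\eps e^{\delta|x|}.
\]
\end{theorem}
\begin{proof}
We may take $\delta$ small. Since $\eps\le1/(2K)$, the true coefficients at each time, together with the rate $\alpha$ to regime $0$, are values of the coefficients of a stable operator. Apply It\^o's formula to $e^{-\alpha t}\Psi(X_t,S_t)$, where $A=\{0\}$ and $\Psi=\Psi[0,f]\ge0$. After localization we get
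\begin{equation}\label{occ}
\E\int_0^\infty e^{-\alpha t}f(S_t)\cV(X_t)\,dt\le\Psi[0,f](x,i).
\end{equation}
For $f=\alpha\kappa$, the right side is $\lesssim\cV(x)\sum_lG^\alpha(i,l)/G^\alpha(l,l)\le N\cV(x)$.

Let $\gamma_t=(L_{U_t}V_\alpha-\alpha V_\alpha)(X_t,S_t)+c(X_t,S_t,U_t)$, with the original generator on $\St$. Then $\gamma_t\ge0$, with equality if the process follows $v$. Since $V_\alpha$ is bounded, It\^o's formula and localization give
\[
\cJ_\alpha-\alpha V_\alpha(x,i)=\alpha\,\E\int_0^\infty e^{-\alpha t}(\gamma_t+e_t)\,dt .
\]
Here $e_t$ is $\tilde c_t-c$ plus the difference of the true and design generators applied to $V_\alpha$. Theorem \ref{T:apriori} gives $|e_t|\lesssim\eps\kappa_{S_t}\cV(X_t)$, and \eqref{occ} finishes the proof.
\end{proof}

\section{Analysis of the ergodic cost}
In this section the matrix $\Lambda$ on $\St$ is irreducible, with invariant law $\pi$. As $\alpha\downarrow0$, we have $\alpha G^\alpha(i,l)\to\pi_l$ and $\kappa_i\to1/\pi_i$.

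For fixed $\Lambda$, \eqref{apriori} and irreducibility bound $V_\alpha-V_\alpha(0,1)$ in $C^2_{\rm loc}$. Interior Schauder estimates then make this family precompact in $C^2_{\rm loc}$. Along a subsequence, $(V_\alpha-V_\alpha(0,1),\,\alpha V_\alpha(0,1))$ converges to a solution $(V^*,\rho)$ of
\begin{equation}\label{EHJB}
\min_\zeta\,[L_\zeta V^*+c]=\rho\quad\text{in }\R^d\times\St .
\end{equation}
We fix any such limit. It satisfies \eqref{apriori} with $1/\pi_i$ in place of $\kappa_i$.

\begin{theorem}\label{T:erg}
Suppose (A1)--(A3) hold. There is $C=C(d,N,K)$ such that the following holds for every irreducible $\Lambda$ and every minimizing selector $v$ of \eqref{EHJB}. Every $\eps$-perturbed process satisfies $\mathcal E\ge\rho-C\eps$, and every such process that follows $v$ satisfies $\mathcal E\le\rho+C\eps$. In particular, if a true system contains a process that follows $v$, with cost $\mathcal E^v$, then
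\[
|\mathcal E^*-\rho|\le C\eps,\qquad0\le\mathcal E^v-\mathcal E^*\le2C\eps .
\]
\end{theorem}
\begin{proof}
Take $\delta=1/(8K^2)$. By \eqref{lyap}, $\sup_t\E\,\cV(X_t)<\infty$. Also $|V^*|^2+|\nabla V^*|^2\le C_\Lambda\cV$ for a constant depending on $\Lambda$. Hence It\^o's formula gives
\[
\frac1T\,\E\int_0^T\tilde c_t\,dt=\rho+\frac1T\,\E\int_0^T(\gamma_t+e_t)\,dt+o(1).
\]
As before, $\gamma_t\ge0$ vanishes under $v$, and $|e_t|\lesssim\eps\cV(X_t)/\pi_{S_t}$.

Use \eqref{occ} with $\alpha=1/T$ and $f_l=\alpha/\pi_l$. In Lemma \ref{L:barrier} we then have $\omega\le\max f/\lambda_0$. Therefore
\[
\frac1T\,\E\int_0^T\frac{\cV(X_t)}{\pi_{S_t}}\,dt\lesssim\frac{\alpha\cV(x)}{\min_l\pi_l}+\sum_l\frac{\alpha G^\alpha(i,l)}{\pi_l}.
\]
The right side tends to $N$ as $T\to\infty$.
\end{proof}

\section{Examples}
In the first two examples $d=1$, $a=1$ and $b=-x$.

\begin{example}[The order $\eps$ is sharp, and the relative error is what matters]
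Take two regimes and two actions. The cost is $0$ in regime $1$ and $1$ in regime $2$. Let $m_{21}=L$. Let $m_{12}=L$ under the first action and $m_{12}=(1+\eps/2)L$ under the second. The design model selects the first action in regime $1$.

Suppose that the only error is that the true rate $m_{12}$ under the first action is $(1+\eps)L$. The ergodic loss is
\[
\frac{1+\eps}{2+\eps}-\frac{1+\eps/2}{2+\eps/2}\ge\frac{\eps}{12},
\]
and the normalized discounted loss tends to this number as $\alpha\downarrow0$. It does not depend on $L$, although the absolute error $\eps L$ can be arbitrarily small or large.
\end{example}

\begin{example}[The weights $\kappa_i$ cannot be dropped]\label{Ex:kink}
Let $\alpha=1$. Regimes $1$ and $2$ are absorbing, with costs $\sin x$ and $-\sin x$. Then $V_2=-V_1$, $V_1(0)=0$ and $V_1'(0)>0$. In regime $3$ the cost is zero, and the controller chooses $(m_{31},m_{32})=(2L,L)$ or $(L,2L)$. As $L\to\infty$, $V_3\to-|V_1|/3$, which has a corner. So $V_3''$ is not locally bounded uniformly in $L$.
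\end{example}

Robustness is often deduced from a perturbation bound that holds for every policy. The next theorem shows that no such bound exists here.

\begin{theorem}\label{T:fail}
There are $c_*>0$ and smooth data satisfying (A1)--(A3), with $d=N=3$ and $\Lambda_{ij}=L$ for all $i\neq j$, such that the following holds. For every small $\eps>0$ there are $L$, a Borel feedback $v$, and a true model that differs from the design model only by a relative error of at most $\eps$ in the rates, for which the costs of $v$ in the two models differ by at least $c_*$. Here $\alpha=1$ and $X_0=0$, and the rates of both models are independent of $x$.
\end{theorem}
\begin{proof}
Identify diagonal matrices with vectors. Let $a(i)=e_i+\varsigma\one$, where $\varsigma>0$ is a small absolute constant fixed below. Let $b=-x$ and $c=\cos x_1$. Actions are pairs $(\zeta,\xi)\in[\varsigma,1]^3\times[-1,1]^3$. The design rate into $j$ is $L\zeta_j$, and the true rate is $L\zeta_j(1+\eps\xi_j)$.

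\emph{Step 1 (effective covariances).} For now take $L=1$ and remove the drift. Let $v$ be a feedback that is periodic in each coordinate, with an integer period. The process on the torus satisfies Doeblin's condition. Let $\mu$ be its invariant law and $s(v)=\int a\,d\mu$. The equation $L_v\phi=s(v)-a$ has a bounded periodic solution. It lies in $W^{2,p}_{\rm loc}$ for all finite $p$, so its gradient is bounded. Define $\tilde s(v)$ in the same way for the true rates.

Let $\cC$ be the closure in $(0,\infty)^6$ of the set of pairs $(\lambda s(v),\tilde\lambda\tilde s(v))$ with $\lambda,\tilde\lambda>0$. It is invariant under simultaneous permutations of coordinates. The \emph{ratio vector} of a pair $(s,\tilde s)$ is $R=(\tilde s_k/s_k)_k$, and its \emph{spread} is $\max R/\min R-1$.

Constant controls with $\xi=0$ show that $(s,\lambda s)\in\cC$ whenever $\lambda>0$ and $\max s/\min s\le1/(6\varsigma)$. The constant control $(\one,e_1)$ gives a pair with $s=\one$ and positive spread.

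\emph{Step 2 (layering).} We claim that if two pairs in $\cC$ have the same ratio $R_k$ for some $k$, then their sum lies in $\cC$.

Take feedbacks $v',v''$ with $s'=s(v')$ and $s''=s(v'')$. Let $p\in(0,1)$, and let $M$ be a large multiple of their periods. Let $v_M$ equal $v'$ where $x_k/M\bmod1\in[0,p)$, and $v''$ elsewhere. Denote its invariant law by $\mu_M$.

Test invariance with functions of $x_k$ alone. This shows that the image of $a_{kk}\mu_M$ under $x_k/M\bmod 1$ is $c_M$ times Lebesgue measure, with $c_M\in[\varsigma,1+\varsigma]$. In particular the image of $\mu_M$ has a uniformly bounded density.

Next test with $g(x_k/M)\phi'(x,i)$, where $g$ is smooth and supported in $(0,p)$, and $\phi'$ belongs to $v'$. This gives $\int g(x_k/M)(a-s')\,d\mu_M=O(1/M)$. The same holds on $(p,1)$ with $s''$. The $k$th components identify the limiting density of the image of $\mu_M$ on each interval. Hence
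\[
s(v_M)/c_M\to p\,s'/s'_k+(1-p)\,s''/s''_k ,
\]
and likewise for $\tilde s$. This operation is continuous and does not see separate scalings, so it preserves $\cC$. If the $k$th ratios agree, the choice $p=s_k'/(s_k'+s_k'')$ gives multiples of $s'+s''$ and of $\tilde s'+\tilde s''$. This proves the claim.

\emph{Step 3 (amplification).} Fix a small absolute $\eta>0$, and put $s^+=(1,2-\eta,\eta)$ and $s^-=(1,\eta,2-\eta)$. Write $4\eta^{-1}s^\pm-\one=w^1+w^2+w^3$, where $w^k$ is positive and equals $\eta$ outside its $k$th entry. Fix $\varsigma$ so small that all pairs $(w^k,\lambda w^k)$ lie in $\cC$.

Start from a pair with $s=\one$ and ratio vector $R$. For $k=1,2,3$ in turn, add $(w^k,\lambda w^k)$, where $\lambda$ is the current $k$th ratio. The ratios of a sum are weighted averages of the ratios of its terms. After rescaling we obtain a pair in $\cC$ with $s=s^\pm$, whose ratios differ from $R$ by at most $3\eta(\max R-\min R)$.

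Now suppose $\cC$ contains a pair with $s=\one$ and spread $\tau\in(0,1/10]$. By permuting and scaling, it contains two such pairs with
\[
(R^+_1,R^+_2)=(1,1+\tau),\qquad(R^-_1,R^-_3)=(1,(1+\tau)^{-1}).
\]
Move them to $s^+$ and $s^-$, rescale so that both first ratios equal $1$, and add them. The sum has $s=2\cdot\one$, $R_2=1+\tau+O(\eta\tau)$ and $R_3=(1+\tau)^{-1}+O(\eta\tau)$. For small $\eta$, its spread is at least $3\tau/2$.

After finitely many repetitions we find a feedback $v$ for which $(s(v),\tilde s(v))$ has spread greater than $1/10$. Some ratio then differs from $1$ by at least $1/21$. After a permutation, $|\tilde s_1(v)-s_1(v)|\ge\varsigma/21$.

\emph{Step 4 (rescaling).} Restore the drift and the factor $L$, and use the feedback $v(\sqrt Lx,i)$. The It\^o--Krylov formula for $L^{-1}\phi(\sqrt LX_t,S_t)$ shows that $\int_0^t(a(S_u)-s(v))\,du\to0$ in mean square as $L\to\infty$. By the martingale central limit theorem, the first coordinate of $X$ converges in law to an Ornstein--Uhlenbeck process. The design cost therefore tends to
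\[
\int_0^\infty\exp\big(-t-\tfrac12s_1(v)(1-e^{-2t})\big)\,dt .
\]
The true cost tends to the same expression with $\tilde s_1(v)$. The derivative of this expression in $s_1$ is bounded away from zero on $[0,2]$, which proves the theorem.
\end{proof}

Absorbing this feedback into the factors $q_{ij}$ gives an uncontrolled model. So the Lipschitz condition in (A3) cannot be replaced by measurability in Theorem \ref{T:disc}.

\section{Conclusion}
Under (A1)--(A3), the accuracy required of a switching model is set by relative errors in the rates and does not depend on the time scales. This is a property of optimal policies that general feedback policies lack. Finite-horizon and exit-time costs are not treated here; they would need parabolic and boundary versions of Theorem \ref{T:apriori}. Assumption (A3) excludes rates that vanish for only some states or actions, and we do not know whether the theorems extend to actions that turn a transition off. We have not tracked the dependence of the constants on $N$.

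\appendix
\section{Local estimates}
In this appendix $\Lambda$ is any positive multiple of the extended rate matrix. We fix $A\ni0$, $i\in A\setminus\{0\}$ and $K_1\ge K$. All operators are admissible, with drift bounded by $K_1$. Constants and exponents may depend on $K_1$.

We use three classical results.
\begin{itemize}
\item[(F1)] \emph{The ABP estimate} \cite[Proposition 2.12]{CCKS}. Let $\mathcal M^+$ be the maximal Pucci operator and $r\le2K_1$. Suppose $W$ is continuous, $W\le0$ on $\partial B_r$, and $\mathcal M^+(\nabla^2W)+K_1|\nabla W|\ge-f$ in the viscosity sense on $\{W>0\}$. Then $\sup W\le Cr\|f\|_{L^d(B_r)}$. By approximation from above, $f\ge0$ may be bounded and upper semicontinuous.
\item[(F2)] \emph{The Krylov--Safonov covering lemma} \cite[Lemma 2.1]{IS}. Let $E\subset E'$ be open subsets of a ball $B$, with $|E|\le(1-\tau)|B|$. Suppose every ball $B'\subset B$ with $|E\cap B'|>(1-\tau)|B'|$ lies in $E'$. Then $|E|\le(1-c_d\tau)|E'|$.
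\item[(F3)] \emph{Concave equations} \cite[Propositions 4.12--4.13, Theorem 6.6, Chapter 9]{CC}. Let $F$ be concave and uniformly elliptic. The Dirichlet problem for $F(\nabla^2h)=0$ in $B_1$ with H\"older data has a solution, with a global H\"older bound in terms of the data, $|F(0)|$ and the ellipticity. The Evans--Krylov estimate $\|h\|_{C^{2,\beta}(B_{1/2})}\le C(\|h\|_\infty+|F(0)|)$ holds, with $C,\beta$ depending only on $d$ and the ellipticity.
\end{itemize}

\begin{lemma}\label{L:harnack}
Suppose $\sum_l\theta_{il}\le K_1$, $\sum_n\Lambda^A_{in}\le K_1$ and $s\le K_1$. Let $w\ge0$ be $C^2$ on $\overline B_{2s}(y_0)\times\Sb$, with $\cL w\le0$ off $A$ and $\cL w(\cdot,i)\le f$ for a constant $f\ge0$. If $w_i>h>0$ on at least half of $B_s(y_0)$, then $w_i\ge\nu h-Cs^2f$ on $B_s(y_0)$.
\end{lemma}
\begin{proof}
Let $B=B_r(y)\subset B_s(y_0)$, and suppose first that $w_i>h$ on a fraction greater than $1-\tau$ of $B$. For $\mu\ge1$ put $\psi=e^{-\mu|x-y|^2/r^2}-e^{-4\mu}$. On $B_{2r}(y)$,
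\[
\cA\psi\ge r^{-2}e^{-\mu|x-y|^2/r^2}\Big(\frac{2\mu^2|x-y|^2}{Kr^2}-C_1\mu\Big).
\]
Let $\lambda=2C_1\mu/r^2$ and $\chi=\one-\cH(\one_{A\setminus\{i\}},\lambda\one)$. Then $\chi\le1$, $\chi_i=1$, and $\chi=0$ on $A\setminus\{i\}$. By \eqref{ext} and \eqref{flux}, $Q^m\chi\ge\lambda$ off $A$ and $Q^m\chi(i)\ge-C_2(1+\lambda)$.

Fix $\mu$ so large that $\cA\psi\ge C_2(1+\lambda)\psi$ on $B_{2r}(y)\setminus B$. On $B$ the exponential is at most $2\psi$, so $\cA\psi\ge-\lambda\psi$ throughout $B_{2r}(y)$. It follows that $\cL(\chi\psi)\ge0$ in each regime $j\notin A$ with $\chi_j>0$, and that $\cL(\chi\psi)(\cdot,i)\ge-Cr^{-2}\one_B$.

Put $W=\max_j(h\chi_j\psi-w_j)$. Where $W>0$, a maximizing index $j$ has $\chi_j>0$, and the switching term of $h\chi\psi-w$ at $j$ is nonpositive. If that index is $i$, then $w_i<h$. A test function touching $W$ from above also touches the maximizing component. So (F1) applies, with right side $f+Chr^{-2}\one_{\overline B\cap\{w_i\le h\}}$, and gives
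\[
W\le C(r^2f+\tau^{1/d}h).
\]
On $B$ we have $\psi\ge e^{-\mu}-e^{-4\mu}$. For a fixed small $\tau$ we conclude that $w_i>\nu_1h$ on $B$, provided $h\ge C_3s^2f$. Here $\nu_1\in(0,1)$.

Apply this and (F2) to the sets $E_n=\{w_i>\nu_1^nh\}\cap B_s(y_0)$. Their measures grow geometrically until their density exceeds $1-\tau$. Hence $E_{n_0}=B_s(y_0)$ for some $n_0\lesssim1$, provided $\nu_1^{n_0}h\ge C_3s^2f$. If this last condition fails, the assertion follows from $w\ge0$.
\end{proof}

Let $\ell\in(0,1]$ and $z\in\R^A$, with $z_i=0$ and $z_n\ge1$ for $n\ne i$. We call $u\in C^2(\overline B_4\times\Sb)$ a \emph{normalized solution} if the following hold.
\begin{itemize}
\item $\min_\zeta[L_\zeta u+c]=0$ in $B_4\times\Sb$. The coefficients $a,b,c,q$ are continuous and $K_1$-Lipschitz in space, with $K^{-1}I\le a\le KI$, $K^{-1}\le q\le K$ and $|b|,|c|\le K_1$.
\item $|u_j|\le K_1(1+Hz(j))$ for all $j$, and
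\begin{equation}\label{normal}
G\one\le K_1\ell^2,\qquad\sum_l\theta_{il}\le K_1,\qquad\sum_n\Lambda^A_{in}z_n\le K_1 .
\end{equation}
\end{itemize}
In particular $|u_n-u_i|\le3K_1z_n$ for $n\in A$.

We need a barrier that shields the fast regimes from the boundary of a ball $B_{3s}(y_0)\subset B_4$, where $s\le1$. Put $\omega=\cH(1+z,(1+Hz)/\ell^2)$. By \eqref{ext} and Lemma \ref{L:chain}(iv), $\omega\asymp1+Hz$ and $Q^m\omega\le-\nu\omega/\ell^2$ off $A$. The same lemma and \eqref{trace} give
\[
\sum_l\theta_{il}\omega_l\lesssim1+\sum_{j\ne i}\Lambda_{ij}\,GHz(j)\lesssim1+\ell^2\sum_n\Lambda^A_{in}z_n\lesssim1 .
\]
Let $\psi=s^{-4}(|y-y_0|-2s)_+^4$. On $B_{3s}(y_0)$ we have $|\cA\psi|\le Cs^{-2}\sqrt\psi\le\nu\psi/\ell^2+C_4\ell^2/s^4$. Therefore $Z=\psi\omega+C_4\ell^2s^{-4}\cH(0,\omega)\ge0$ satisfies
\begin{equation}\label{Z}
\begin{gathered}
\cL Z\le0\ \text{ off }A,\qquad Z\gtrsim1+Hz\ \text{ on }\partial B_{3s}(y_0),\\
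Z_i=0\ \text{ and }\ \cL Z(\cdot,i)\lesssim\ell^2/s^4\ \text{ on }B_{2s}(y_0).
\end{gathered}
\end{equation}

\begin{lemma}\label{L:holder}
There is $\beta\in(0,1)$ such that every normalized solution satisfies $\osc_{B_s(y_0)}u_i\lesssim(s\vee\sqrt\ell)^\beta$ for $y_0\in\overline B_1$ and $s\le1$.
\end{lemma}
\begin{proof}
Let $\sqrt\ell\le s\le1$, and let $\cL$ correspond to a minimizing selector, so that $|\cL u|\le K_1$. Put
\[
w=u-\inf_{B_{3s}(y_0)}u_i+3K_1\cH(z,\one)+CZ .
\]
For large $C$, $w$ is nonnegative on $A$ and on $\partial B_{3s}(y_0)$, and $\cL w\le0$ off $A$. So $w\ge0$ by Lemma \ref{L:chain}(iii). On $B_{2s}(y_0)$ we have $w_i=u_i-\inf u_i$, and $\cL w(\cdot,i)\lesssim1$ by \eqref{flux} and \eqref{Z}. The same construction applies to $-u$.

Let $O=\osc_{B_{3s}(y_0)}u_i$, and assume $O>0$. In regime $i$, one of the two functions exceeds $O/3$ on at least half of $B_s(y_0)$. Lemma \ref{L:harnack} gives $\osc_{B_s(y_0)}u_i\le(1-\nu)O+Cs^2$. Iterate this inequality.
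\end{proof}

\begin{lemma}\label{L:avg}
Let $u$ be a normalized solution and $\eta\ge\ell$. Suppose that on $B_4$ the spatial oscillations of $a,c,q$ are at most $\eta$, that $|b|\le\eta$, and that $\osc(u_n-u_i)\le\eta z_n$ for $n\in A$. Then there are a concave uniformly elliptic $F$ and a solution of $F(\nabla^2h)=0$ in $B_1$ with $|u_i-h|\lesssim\eta^{\beta'}$ in $B_1$, for some $\beta'>0$. The ellipticity constants of $F$ depend only on $d$, $N$, $K$ and an upper bound for $\sum_l\theta_{il}$.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small; otherwise take $F=\Tr$ and $h=0$. Put $\varphi_n=u_n(0)-u_i(0)$. For $\boldsymbol\zeta\in\U^{\Sb}$ and a symmetric matrix $X$, set $m_{jl}=m_{jl}(0,\zeta_j)$ and $g_j=\Tr(a(0,j)X)+c(0,j,\zeta_j)$. Define
\begin{equation}\label{F}
F(X)=\min_{\boldsymbol\zeta}\Big[g_i+\sum_{l\notin A}\theta^m_{il}g_l+\sum_{n\in A\setminus\{i\}}m^A_{in}\varphi_n\Big].
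\end{equation}
By Lemma \ref{L:chain}(i) and \eqref{normal}, $F$ is concave, has the stated ellipticity, and satisfies $|F(0)|\lesssim1$.

\emph{Step 1 (an approximate viscosity property).} Let $D=B_{3s}(y_0)\subset B_1$. Let $P$ be a quadratic polynomial with $\|P\|_{C^2(D)}\le M$, where $M\ge1$, and suppose $P(y_0)=u_i(y_0)$. We claim that
\begin{equation}\label{touch}
\begin{aligned}
u_i\le P\text{ on }D&\ \Longrightarrow\ F(\nabla^2P)\ge-CM(\eta+\ell^2/s^4),\\
u_i\ge P\text{ on }D&\ \Longrightarrow\ F(\nabla^2P)\le CM(\eta+\ell^2/s^4).
\end{aligned}
\end{equation}
Put $w=u-P$ and $g(y,j,\zeta)=\Tr(a\nabla^2P)+b\cdot\nabla P+c$. Then $\min_\zeta[L_\zeta w+g]=0$. The function $g$ is within $CM\eta$ of its frozen value in \eqref{F}, and the rates are within a factor $e^{C\eta}$ of theirs.

Suppose $u_i\le P$, and let $\boldsymbol\zeta$ attain \eqref{F} at $X=\nabla^2P$. Let $\cL$ use the action $\zeta_j$ in regime $j$, so that $\cL w+g\ge0$. Let $\chi$ solve the maximum problem of Lemma \ref{L:chain}(ii), with $\lambda=0$, data $\varphi+\eta z$, and
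\[
\cK_j=\{(m_{j\cdot}(y,\zeta_j),\,g(y,j,\zeta_j)):y\in\overline D\}.
\]
Then $\cL(w-\chi)\ge0$ off $A$, $w\le\chi$ on $A$, and $|w|+|\chi|\lesssim M(1+Hz)$. By \eqref{Z} and Lemma \ref{L:chain}(iii), $w-\chi-CMZ\le0$ on $D\times\Sb$.

This function vanishes at $(y_0,i)$, which is therefore a maximum point. At that point
\[
0\le\cL w+g\le Q^{m(y_0,\zeta_i)}\chi(i)+g(y_0,i,\zeta_i)+CM\ell^2/s^4 .
\]
By Lemma \ref{L:chain}(ii) and \eqref{trace}, the first two terms on the right form the bracket in \eqref{F}, with perturbed rates, perturbed $g$ and data $\varphi+\eta z$. By Lemma \ref{L:chain}(i) and \eqref{normal}, they differ from $F(\nabla^2P)$ by at most $CM\eta$. This proves the first implication.

If $u_i\ge P$, let $\cL$ correspond to a minimizing selector. Let $\chi$ solve the minimum problem with data $\varphi-\eta z$, where $\cK_j$ now ranges over all $(y,\zeta)\in\overline D\times\U$. The same comparison gives $w-\chi+CMZ\ge0$, with equality at $(y_0,i)$. At that point
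\[
0=\cL w+g\ge Q^m\chi(i)+g-CM\ell^2/s^4\ge F(\nabla^2P)-CM(\eta+\ell^2/s^4).
\]

\emph{Step 2 (comparison).} By Lemma \ref{L:holder}, for large $C$ the function $\inf_{y'\in\overline B_1}\{u_i(y')+C|y-y'|^\beta\}$ is H\"older continuous and within $C\ell^{\beta/2}$ of $u_i$ on $\overline B_1$. Use it as boundary data for $F(\nabla^2h)=0$. Decrease $\beta$ so that it is also a valid exponent in (F3).

Put $s=\eta^{1/4}$ and $\tau=s^{\beta/4}$. For small $\eta$ we have $3s\le\tau<1/4$, and (F3) gives
\[
|u_i-h|\lesssim\tau^\beta\ \text{ on }\overline B_1\setminus B_{1-2\tau},\qquad\|h\|_{C^{2,\beta}(B_{1-\tau})}\lesssim\tau^{-3}.
\]
Let $\mu=C'\tau\le1$, with $C'$ a large constant. Suppose $u_i-h+\mu|y|^2$ attains its maximum over $\overline B_1$ at some $y_0\in B_{1-2\tau}$. Let $T$ be the second-order Taylor polynomial of $h$ at $y_0$. Since $\tau^{-3}s^\beta=\tau$, the function $u_i$ is touched from above at $y_0$, on $B_{3s}(y_0)$, by
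\[
P=T+C\tau|y-y_0|^2-\mu|y|^2+\text{const}.
\]
Ellipticity gives $F(\nabla^2P)\le C\tau-\nu\mu$. On the other hand, \eqref{touch} gives $F(\nabla^2P)\ge-C\tau^{-3}\eta\ge-C\tau$. For large $C'$ this is a contradiction.

So the maximum lies outside $B_{1-2\tau}$, and $u_i-h\lesssim\tau^\beta$ on $B_1$. The lower bound follows in the same way from the second implication in \eqref{touch}.
\end{proof}

\begin{proposition}\label{P:local}
Let $u$ be a normalized solution and $\gamma\in(0,1]$. Suppose $\osc_{B_s}(u_n-u_i)\le K_1z_n(s\vee\sqrt\ell)^\gamma$ for all $n\in A$ and $s\le4$. Then $\cD_\ell(u_i,0)\le C(d,N,K,K_1,\gamma)$.
\end{proposition}
\begin{proof}
Let $F$ be concave with the ellipticity given in Lemma \ref{L:avg}, let $F(\nabla^2h)=0$ in $B_1$, and let $P$ be quadratic. Touching $h-P$ by paraboloids shows $|F(\nabla^2P)|\lesssim\sup_{B_1}|h-P|$. Apply (F3) to $h-P$. We find $\vartheta\in(0,1/2)$, depending only on $d$ and the ellipticity, such that
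\begin{equation}\label{decay}
\vartheta^{-2}\inf_{P'}\sup_{B_\vartheta}|h-P'|\le\tfrac12\inf_P\sup_{B_1}|h-P| ,
\end{equation}
where the infima are over polynomials of degree at most two. From now on constants may depend on $\vartheta$ and $\gamma$.

Let $s_k=\vartheta^k$, and let $P_k$ be a best quadratic approximation of $u_i$ on $B_{s_k}$. Let $p_k$ be the affine part of $P_k$ at $0$, and put
\[
e_k=s_k^{-2}\sup_{B_{s_k}}|u_i-P_k|,\qquad M_k=1+e_0+\dots+e_k .
\]
On $B_{s_{n+1}}$ we have $|P_{n+1}-P_n|\le s_n^2(e_n+e_{n+1})$. Summing the resulting bounds on the coefficients gives
\begin{equation}\label{affine}
|\nabla p_k|\lesssim M_k,\qquad|u_i-p_k|\lesssim M_k(s_k^2+|y|^2)\ \text{ on }B_4 .
\end{equation}

Now let $s=s_k\ge\ell$. By Lemma \ref{L:chain}(iii) on $B_4$, the functions $\pm(u-p_k)$ lie below $CM_k\big(s^2+|y|^2+C'\cH(z,\one)\big)$ for suitable $C,C'$. Since $G\one\lesssim s^2$, this gives
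\[
|u_j-p_k|\lesssim M_k\big(s^2+|y|^2+Hz(j)\big)\qquad(j\in\Sb).
\]
The function $\tilde u(y)=(u-p_k)(sy)/(M_ks^2)$ solves the system with rates $s^2m$, drift $sb$ and cost $(c+b\cdot\nabla p_k)/M_k$. It is a normalized solution with parameters $\ell/s$ and $z/s^2$, and with a constant that does not depend on $k$. Rescaling does not change $\theta$, so the ellipticity in Lemma \ref{L:avg}, and hence $\vartheta$, is the same at every step.

Lemma \ref{L:avg} applies to $\tilde u$ with $\eta_k=C\big(s_k^\gamma+(\ell/s_k)^{\gamma/2}\big)$. Together with \eqref{decay} it gives
\[
e_{k+1}\le\tfrac12e_k+C\eta_k^{\beta'}M_k .
\]
Summing, we obtain $M_{k+1}\le C+C\sum_{n\le k}\eta_n^{\beta'}M_n$. The sum of $\eta_n^{\beta'}$ over all $n$ with $s_n\ge\ell$ is bounded independently of $\ell$, since it is dominated by two geometric series. The discrete Gronwall inequality gives $M_k\lesssim1$ for all such $k$. Finally, use \eqref{affine} for the last $k$ with $s_k\ge\ell$.
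\end{proof}

\end{document}
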